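# A $(\log n)^2$ threshold for additive quantile regression with sequentially bounded covariate densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for sparse additive models often passes from a sum of functions to its components through an inequality of Stone (1985), whose constant decays exponentially in the number $q$ of components. For this reason Sherwood and Maidman (2022) restrict their additive quantile model to $o(\log n)$ active covariates. We determine how far the restriction can be relaxed when the density of each covariate, given the earlier ones, lies between two fixed positive constants. Over this class of designs the best constant in Stone's inequality is $\exp\{-2\sqrt{\kappa q}+O(\log q)\}$, where $\kappa$ is an explicit integral.

For Hölder components of order greater than three and regular error densities, worst-case variable selection then has a sharp threshold at $q=(\log n)^2/(4\kappa)$. Below it, an exhaustive procedure finds the active set among $\exp(n^{1-\varepsilon})$ covariates, provided the nonzero components have norm at least $1/\log n$. Above it, no procedure is uniformly consistent, even with normal errors and signals bounded away from zero. We also find the minimax exponent for estimating the components when the active set is known. Under signal and tuning conditions, the oracle property of the group SCAD and MCP estimators extends to $q=o(\log^2 n)$.

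**Keywords:** Additive Models; Quantile Regression; Stone's Inequality; Minimax Lower Bounds; Variable Selection.

## 1. Introduction

Let $(y_i,\mathbf z_i)$, $i=1,\dots,n$, be independent copies of $(y,\mathbf z)\in\mathbb R\times[0,1]^{p_n}$. For a fixed $\tau\in(0,1)$, suppose that
$$y=g_0(\mathbf z)+\epsilon,\qquad g_0(\mathbf z)=\alpha_0+\sum_{j\in A}g_{0j}(z_j),\qquad P(\epsilon\le 0\mid \mathbf z)=\tau. \tag{1}$$
The set $A$ indexes the nonzero components and has at most $q_n$ elements. Components are identified by $\int_0^1g_{0j}=0$. Our question is how large $q_n$ can be before $A$ and the $g_{0j}$ can no longer be recovered.

Huang et al. (2010) proved selection consistency for additive mean regression with fixed $q$. They named the extreme eigenvalues of the spline design as the only technical obstacle to letting $q$ grow. Sherwood and Maidman (2022) fit (1) with B-splines and a nonconvex group penalty, and allowed $q_n=o(\log n)$. As they explain, this rate comes from Lemma 1 of Stone (1985), which gives
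$$\operatorname{Var}\Big[\sum_{j=1}^q g_j(z_j)\Big]\ \ge\ \Big(\frac{1-\delta}{2}\Big)^{q-1}\sum_{j=1}^q\operatorname{Var}[g_j(z_j)] \tag{2}$$
for some $\delta<1$ when the joint density is bounded above and below.

Stone's assumption has several extensions to growing dimension. If the same two constants bound the joint density in every dimension, the exponential factor is unnecessary, and our lower bounds do not concern that case. That assumption, however, excludes even independent covariates with a common nonuniform density. We instead bound the density of each covariate given its predecessors. This is equivalent to Stone's assumption in any fixed dimension, and it lets his induction run with a single $\delta$ for all $q$.

Under this condition we show that the correct constant in (2) is $e^{-2\sqrt{\kappa q}}$, up to powers of $q$, and we give $\kappa$ explicitly. Under the smoothness, error and signal conditions of Sections 3 and 4, the rate $o(\log n)$ can therefore be replaced by $o(\log^2n)$. No method can go beyond $(1+o(1))(\log n)^2/(4\kappa)$ uniformly over these designs. The constant $1/(4\kappa)$ is exact, and it is the same for $p_n=q_n$ as for $\log p_n=n^{1-\varepsilon}$.

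Earlier work has controlled the constant in (2) in other ways. Wahl (2014) gave sufficient conditions for selection in terms of angles between additive subspaces, taking the angles as given. Guo and Zhang (2022) showed that for a Gaussian copula the constant is the smallest eigenvalue of the latent correlation matrix. Ferrere et al. (2026) studied prediction under joint density bounds that are uniform in the dimension. Without additivity, Comminges and Dalalyan (2012) found a selection threshold of order $\log n$. We know of no earlier subexponential bound, or matching example, for the designs considered here.

The main difficulty is that each covariate can adapt to the earlier ones so as to cancel the running sum. Our designs are continuous versions of the sources of Santha and Vazirani (1986), and the extremal one uses feedback in a way that recalls Schalkwijk and Kailath (1966). We reduce all designs and all functions to a ruin problem for a weighted random walk. We then apply the classical exponential change of measure (Asmussen and Albrecher, 2010) at every scale and integrate over scales. The resulting rate and weights resemble those in rational approximation (Newman, 1964; Trefethen et al., 2021), although no result from that theory is used.

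Section 2 gives the sharp inequality and compares the versions of the density condition. Section 3 treats estimation with a known active set, and Section 4 treats selection. Section 5 concludes, and the Appendix contains the proofs.

## 2. Stone's Inequality

For an additive function $u=\alpha+\sum_ju_j(z_j)$ with $\int_0^1u_j=0$, write
$$|u_j|_2^2=\int_0^1u_j^2,\qquad [u]^2=\sum_j|u_j|_2^2,\qquad \|u\|^2=E\,u(\mathbf z)^2 .$$

**Condition 1** *(Condition on the covariates) For fixed constants $0<b<1<B$ and every $j$, the conditional density of $z_j$ given $z_1,\dots,z_{j-1}$ takes values in $[b,B]$ on $[0,1]$.*

Examples include independent covariates and Markov chains whose marginal, or initial and transition, densities lie in $[b,B]$. The condition need only hold for some ordering, which none of our procedures uses. It is inherited by subvectors, by averaging, and by conditional laws given an initial segment. In particular $b|u_j|_2^2\le\operatorname{Var}(u_j)\le B|u_j|_2^2$.

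**Definition 1** *Let $\Lambda_q$ be the infimum of $\operatorname{Var}(\sum_{j\le q}g_j)/\sum_{j\le q}\operatorname{Var}(g_j)$ over all laws on $[0,1]^q$ satisfying Condition 1 and all square integrable $g_1(z_1),\dots,g_q(z_q)$ that are not all constant.*

Set $\beta=\min(1-b,B-1)/(B-b)$ and $\theta=\log(B/b)$, and define
$$\varphi(x)=\log\big[1+\beta b(e^{x}-1)+\beta B(e^{-x}-1)\big],\qquad \kappa=-\int_0^\theta\frac{\varphi(x)}{x}\,dx. \tag{3}$$
The function $\varphi$ is strictly convex and vanishes at $0$ and $\theta$, so $\kappa>0$. For $b=1/2$ and $B=3/2$, $\kappa\approx0.28$.

**Theorem 2** *There are positive constants $c$ and $C$, depending only on $b$ and $B$, such that for all $q\ge1$*
$$c\,q^{-6}e^{-2\sqrt{\kappa q}}\ \le\ \Lambda_q\ \le\ C\,q\,e^{-2\sqrt{\kappa q}}.$$

The square root has an intuitive explanation. Shrinking the standard deviation of a sum by a factor $e^{-T}$ requires corrections at about $T$ successive scales. A typical scale must be corrected with failure probability exponentially small in $T$. Since each covariate can be biased only by a bounded factor, this takes of order $T$ covariates per scale.

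We use Theorem 2 in two forms. If $u$ has at most $q$ nonzero components, then
$$\|u\|^2\ge b\Lambda_q[u]^2. \tag{4}$$
If at most $t$ nonzero components of $u$ have index greater than $j$, conditioning on $z_1,\dots,z_{j-1}$ gives
$$\|u\|^2\ge b\Lambda_{t+1}|u_j|_2^2,\qquad\text{where }\Lambda_1=1. \tag{5}$$

The next result covers three other extensions of Stone's assumption.

**Proposition 3** *Replace Condition 1 in Definition 1 by one of the following requirements.*

*(a) If the joint density lies in $[b,B]$, the infimum is at least $b/B$.*

*(b) If the density of each covariate given all the others lies in $[b,B]$, the infimum is of exact order $1/q$.*

*(c) If every $t$-dimensional marginal density lies in $[b^t,B^t]$ for every $t$, the infimum lies between $b^q/B$ and $Ce^{-cq}$.*

Condition 1 lies between (b) and (c). Among the four classes, exponential decay is correct only for the largest.

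## 3. Oracle Model

The statistical results use three more conditions.

**Condition 2** *(Condition on the random error) For a fixed $c_f$, the conditional density $f(\cdot\mid\mathbf z)$ of $\epsilon$ is bounded by $c_f$, is Lipschitz with constant $c_f$, and satisfies $f(0\mid\mathbf z)\ge1/c_f$.*

**Condition 3** *(Condition on the unknown functions) Fix $r>3$ and $L>0$, and let $m=\lceil r\rceil-1$. Let $\mathcal H$ consist of the functions on $[0,1]$ with integral zero whose derivatives of orders $0,\dots,m$ are bounded by $L$ and whose $m$th derivative is $(r-m)$-Hölder with constant $L$. Then $|\alpha_0|\le L$ and each $g_{0j}\in\mathcal H$.*

**Condition 4** *(Condition on the size of the model) For some $\nu\in[0,\infty)$, $2\sqrt{\kappa q_n}/\log n\to\nu$.*

Condition 2 allows heteroscedasticity and requires no moments. We take $c_f$ large enough to admit the normal law with variance one and $\tau$th quantile zero. The smoothness in Condition 3 is that assumed by Sherwood and Maidman (2022). Under Condition 4, Theorem 2 gives $\Lambda_{q_n}=n^{-\nu+o(1)}$. The case $\nu=0$ is $q_n=o(\log^2n)$, and $\nu=1$ is $q_n\sim(\log n)^2/(4\kappa)$.

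Let $\mathcal P_n$ be the set of laws that satisfy (1) and Conditions 1–3. In the oracle model the irrelevant covariates have been discarded, so we take $p_n=q_n$.

**Theorem 4** *If $p_n=q_n$ and Condition 4 holds, then*
$$\inf_{\tilde g}\ \sup_{\mathcal P_n}\ E\sum_{j=1}^{q_n}|\tilde g_j-g_{0j}|_2^2\ =\ n^{-\min\{2r/(2r+1),\ (1-\nu)_+\}+o(1)},$$
*where the infimum is over all estimators.*

The univariate exponent therefore survives exactly up to $\nu=1/(2r+1)$. It then decreases linearly and vanishes at $\nu=1$.

Combining a prediction bound with (4) would give only $n^{\nu-2r/(2r+1)+o(1)}$. The improvement is possible because only $O(q_n^2)$ directions of the design are badly conditioned, and these can be estimated at a nearly parametric rate. Our estimator undersmooths and then smooths each component again. Related two-stage estimators appear in Horowitz and Lee (2005) and Horowitz et al. (2006).

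## 4. Variable Selection

Let $\mathcal P_n(s)$ consist of the laws in $\mathcal P_n$ with $|g_{0j}|_2\ge s$ for all $j\in A$.

**Theorem 5** *Assume Condition 4 and $p_n\ge q_n$.*

*(a) If $\nu<1$ and $\log p_n\le n^{1-\varepsilon}$ for some $\varepsilon>0$, there is a selector $\hat A$ with*
$$\sup_{\mathcal P_n(1/\log n)}P(\hat A\ne A)\to0.$$

*(b) If $\nu>1$, there is a constant $s>0$ with*
$$\liminf_{n\to\infty}\ \inf_{\hat A}\ \sup_{\mathcal P_n(s)}P(\hat A\ne A)\ge\tfrac12 .$$
*This holds even if the errors are normal and independent of $\mathbf z$, and the law of $\mathbf z$ is known.*

The selector in (a) uses $q_n$, $r$ and $L$, and searches over subsets. Taking $\tau=1/2$ shows that the same threshold holds for additive mean regression with normal errors. For the larger class of designs in Proposition 3(c), the proof of (b) shows that selection already fails when $q_n\ge C\log n$ for a large enough $C$. For that class the logarithmic order in Sherwood and Maidman (2022) cannot be improved.

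We next return to their estimator. Let $\phi_0,\dots,\phi_J$ be the B-splines of degree $m$ with $k_n$ equally spaced internal knots. Write
$$g_{\boldsymbol\gamma}(\mathbf z)=\alpha+\sum_{j=1}^{p_n}\sum_{l=1}^J\gamma_{jl}\phi_l(z_j),\qquad R_n(g)=\frac1n\sum_{i=1}^n\rho_\tau[y_i-g(\mathbf z_i)],$$
where $\rho_\tau(x)=x[\tau-I(x<0)]$. Their objective is
$$Q(\boldsymbol\gamma)=R_n(g_{\boldsymbol\gamma})+\sum_{j=1}^{p_n}p_{\lambda,a}(\|\boldsymbol\gamma_j\|_1),$$
where we take $p_{\lambda,a}$ to be the SCAD or MCP function with fixed $a$. The oracle estimator $\hat{\boldsymbol\gamma}$ minimizes $R_n(g_{\boldsymbol\gamma})$ subject to $\boldsymbol\gamma_j=0$ for $j\notin A$. Let $\boldsymbol\gamma_0$ be the coefficients of a spline in the active covariates that has the same integral as $g_0$ and approximates each component uniformly within $Ck_n^{-r}$.

**Theorem 6** *Assume Conditions 1–3, $q_n=o(\log^2n)$ and $k_n\asymp(q_nn)^{1/(2r+1)}$. Let $\lambda=n^{-1/2+\ell}$ for a fixed $\ell>1/(2r+1)$, and let $\log p_n=o(n\lambda^2)$.*

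*(a) Both $\|g_{\hat{\boldsymbol\gamma}}-g_0\|^2$ and $n^{-1}\sum_i[g_{\hat{\boldsymbol\gamma}}(\mathbf z_i)-g_0(\mathbf z_i)]^2$ are $O_P(q_nk_n/n+q_n^2k_n^{-2r})$.*

*(b) Suppose $\min_{j\in A}\|\boldsymbol\gamma_{0j}\|_1\ge n^{-1/2+\ell'}$ for a fixed $\ell'>\max\{\ell,2/(2r+1)\}$. Then $\hat{\boldsymbol\gamma}$ is a local minimizer of $Q$ with probability tending to one.*

*(c) Suppose $\ell<1/2-2/(2r+1)$ and $\bar q_n=o(\log^2n)$. Then $\|g_{\bar{\boldsymbol\gamma}}-g_0\|_\infty\to0$ in probability, uniformly over the local minimizers $\bar{\boldsymbol\gamma}$ of $Q$ with at most $\bar q_n$ nonzero groups.*

Parts (a) and (b) carry Theorems 5 and 6 of Sherwood and Maidman (2022), for these knots and choices of $\lambda$, from $o(\log n)$ to $o(\log^2n)$. Part (c) is a counterpart of their Corollary 8, with a different norm and a different range of $\lambda$.

## 5. Conclusions

When each covariate has a density bounded above and below given the earlier ones, additive components can cancel to root-exponential accuracy and no further. Under our regularity and signal conditions, this places the limit on the size of a recoverable model at $(\log n)^2/(4\kappa)$. The limit is a worst case over designs, and particular designs can permit much larger models. We have not determined the power of $q$ in Theorem 2, the behavior of selection at $\nu=1$, or whether an efficient algorithm reaches the threshold.

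## 6. Appendix

The positive constants $c$ and $C$ may differ between occurrences. All constants and $n^{o(1)}$ factors are uniform over $\mathcal P_n$. We drop the index $n$ from $p_n$, $q_n$ and $k_n$.

### 6.1 Proof of Theorem 2

Let $x_0=(1-b)/(B-b)$, and let $\pi$ be the density equal to $B$ on $[0,x_0]$ and $b$ on $(x_0,1]$. Let $X,X_1,X_2,\dots$ be independent with density $\pi$. Define $h_*$ to equal $-1$, $0$ and $1$ on $[0,\beta)$, $[\beta,1-\beta]$ and $(1-\beta,1]$, respectively. Since $\beta=\min(x_0,1-x_0)$, the density $\pi$ is almost everywhere constant on each of these intervals.

The variables $\xi_i=h_*(X_i)$ have $P(\xi_i=1)=\beta b$, $P(\xi_i=-1)=\beta B$ and $\log Ee^{x\xi_i}=\varphi(x)$.

**Lemma 7** *Let $w_1,\dots,w_q\ge0$ and $Y_l=\sum_{i\le l}w_i\xi_i$. Then*
$$\max_{l\le q}E(Y_l)_+^2\ \ge\ c\,q^{-3}e^{-2\sqrt{\kappa q}}\max_iw_i^2 .$$

**Proof** Normalize so that $\max_iw_i=w_{i^*}=1$, and call the left side $M$. Put $\eta=\beta b$ and $\mu_0=5q/\eta$. For $\mu\ge\mu_0$, let $P_\mu$ have density $\exp[\mu Y_q-\sum_i\varphi(\mu w_i)]$ with respect to $P$. Let $\hat l$ be the first $l$ with $\mu Y_l\ge1$.

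Since $\varphi(x)\ge x+\log\eta$, we have $P_\mu(\xi_i\ne1)\le e^{-\mu w_i}/\eta$. Hence $P_\mu(\xi_{i^*}\ne1)\le1/5$, and the sum of the negative parts of the $\mu w_i\xi_i$ has $P_\mu$-mean at most $q/\eta$. By Markov's inequality, $\mu Y_{i^*}\ge\mu-4q/\eta\ge1$ with $P_\mu$-probability at least $1-1/5-1/4$. Thus $P_\mu(\hat l\le q)\ge1/2$.

Define $I(\mu)=\sum_i[-\varphi(\mu w_i)]_+$. On $\{\hat l\le q\}$ we have $\mu Y_{\hat l}\le1+\mu w_{\hat l}$, so
$$-\mu Y_{\hat l}+\sum_{i\le\hat l}\varphi(\mu w_i)\ \ge\ -1+\log\eta-I(\mu).$$
Changing measure at the stopping time $\hat l$, and then using Markov's inequality for each $Y_l$, gives
$$\frac{\eta}{2e}\,e^{-I(\mu)}\le P(\hat l\le q)\le q\mu^2M .$$

Define $T$ by $e^{-2T}=2eq\mu_0^2M/\eta$. The last display says that $I(\mu_0e^t)\ge2(T-t)$ for all $t\ge0$. Each weight contributes at most $\int_0^\infty[-\varphi(x)]_+\,dx/x=\kappa$ to the integral of $I(\mu_0e^t)$ over $t$. If $T>0$, it follows that
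$$T^2\le\int_0^TI(\mu_0e^t)\,dt\le\kappa q .$$
In every case $T\le\sqrt{\kappa q}$, which is the claim. ∎

**Proof of the lower bound** Assume $\int g_j=0$, and let $\sigma^2=\operatorname{Var}(\sum_jg_j)$. Let $g_j^*$ be the nondecreasing rearrangement of $g_j$ on $[0,1]$.

A density with values in $[b,B]$ gives a set of measure $x$ probability at most $\min\{Bx,1-b(1-x)\}=\int_0^x\pi$. Given the earlier covariates, $g_j(z_j)$ therefore stochastically dominates $g_j^*(X)$. Likewise $-g_j(z_j)$ dominates $-g_j^*(1-X)$.

Fix $j$, condition on $z_1,\dots,z_{j-1}$, and put $x=\sum_{l<j}g_l(z_l)-E\sum_{l\le q}g_l(z_l)$. Split the squared deviation of the full sum into its positive and negative parts. Apply the two dominations successively for $l=q,q-1,\dots,j$. The conditional mean squared deviation is then at least
$$E\Big(x+\sum_{l\ge j}g_l^*(X_l)\Big)_+^2+E\Big(-x-\sum_{l\ge j}g_l^*(1-X_l)\Big)_+^2 .$$
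Let $\tilde g_l(t)=[g_l^*(t)-g_l^*(1-t)]/2$. Convexity of $t\mapsto t_+^2$ eliminates $x$ and gives
$$\sigma^2\ge2E\Big(\sum_{l\ge j}\tilde g_l(X_l)\Big)_+^2\qquad\text{for every }j. \tag{6}$$

The function $\tilde g_l$ is nondecreasing and odd about $1/2$. As $\pi$ is constant on each level set of $h_*$,
$$E[\tilde g_l(X_l)\mid\xi_l]=w_l\xi_l,\qquad w_l=\beta^{-1}\int_{1-\beta}^1\tilde g_l\ \ge0 .$$
Jensen's inequality in (6) gives $\sigma^2\ge2E(\sum_{l\ge j}w_l\xi_l)_+^2$ for every $j$. Put $W=\sum_lw_l$. Lemma 7, with the indices reversed, yields
$$W^2\le q^2\max_lw_l^2\le Cq^5e^{2\sqrt{\kappa q}}\sigma^2. \tag{7}$$

To recover the $L_2$ norms, apply Jensen's inequality in (6) given $X_j$ alone. Since $E\tilde g_l(X_l)\ge-w_l$ and $\tilde g_j$ is odd about $1/2$,
$$\sigma^2\ge2E(\tilde g_j(X_j)-W)_+^2\ge b\int_0^1(|\tilde g_j|-W)_+^2 .$$
Thus $|\tilde g_j|_2\le W+\sigma/\sqrt b$. Chebyshev's inequality for oppositely ordered functions gives $\int g_j^*(t)g_j^*(1-t)\,dt\le0$, so $|g_j|_2^2\le2|\tilde g_j|_2^2$. Summing over $j$ and using (7),
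$$\sum_j\operatorname{Var}(g_j)\le Cq^6e^{2\sqrt{\kappa q}}\sigma^2. \qquad ∎$$

The example is stated for a general function $h$, because the minimax bounds need smooth components. Call $h$ *admissible* if $|h|\le1$, $h(1-t)=-h(t)$, and
$$\kappa_h=-\int_0^\theta\frac{\varphi_h(x)}{x}\,dx>0,\qquad\text{where }\varphi_h(x)=\log Ee^{xh(X)}.$$

**Lemma 8** *For each admissible $h$ and each $q$, there are a law satisfying Condition 1 and weights $1=w_1\ge\dots\ge w_q>0$ such that $G=\sum_jw_jh(z_j)$ satisfies $\|G\|^2\le C_h\,q\,e^{-2\sqrt{\kappa_hq}}$.*

**Proof** Let $\omega_l=e^{\sqrt{\kappa_hl}}$ for $l\ge0$. Starting from $G_0=0$, define
$$z_j=\begin{cases}X_j,&G_{j-1}>0,\\1-X_j,&G_{j-1}\le0,\end{cases}\qquad G_j=G_{j-1}+\omega_{q+1-j}\,h(z_j).$$
Each conditional density is $\pi$ or its reflection, so Condition 1 holds.

If $G_q>0$, split the sum at the last $j$ with $G_j\le0$. If $G_q<0$, split it at the last $j$ with $G_j\ge0$. In both cases
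$$|G_q|\le\max_{0\le l<q}\Big(\omega_{l+1}+\sum_{i=1}^l\omega_ih(X_{q+1-i})\Big)_+. \tag{8}$$

Fix $l$, and put $T=\sqrt{\kappa_hl}$ and $\mu=\theta e^{-T}$. Since $|\varphi_h'|\le1$, the function $x\mapsto\varphi_h(\mu e^{\sqrt{\kappa_hx}})$ has total variation at most $\theta$ on $[0,l]$. Compare its sum with its integral and substitute $t=T-\sqrt{\kappa_hx}$. This gives
$$\sum_{i=1}^l\varphi_h(\mu\omega_i)\le\theta+\frac2{\kappa_h}\int_0^\infty[T-\min(t,T)]\,\varphi_h(\theta e^{-t})\,dt\le\theta-2T+\frac{2\theta}{\kappa_h},$$
where the last step uses the definition of $\kappa_h$ and $|\varphi_h(x)|\le x$.

Now $x_+^2\le\mu^{-2}e^{\mu x}$ and $\mu\omega_{l+1}\le\theta e^{\sqrt{\kappa_h}}$. The $l$th term of (8) therefore has second moment at most $C_he^{2T}e^{-2T}=C_h$. Hence $EG_q^2\le C_hq$, and we take $G=G_q/\omega_q$. ∎

**Proof of the upper bound** Apply Lemma 8 to $h_*$, for which $\kappa_{h_*}=\kappa$. The first component alone has variance at least $2\beta b$. ∎

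We will also use the following consequence. The function $h_*$ is an almost everywhere limit of smooth functions that are odd about $1/2$ and bounded by one. Along such a sequence $\kappa_h\to\kappa$, by dominated convergence. So under Condition 4, for each $\delta\in(0,1)$, there is a smooth admissible $h$ for which
$$\|G\|^2\le n^{-(1-\delta)\nu+o(1)}. \tag{9}$$
For this $h$ we fix $t_0>0$ with $2t_0h\in\mathcal H$.

### 6.2 Proof of Proposition 3

**Proof** If the joint density is at least $b'$, comparison with Lebesgue measure gives $\operatorname{Var}(\sum g_j)\ge b'\sum|g_j|_2^2$. This proves (a) and the lower bound in (c). In case (b), conditioning on all covariates but one gives $\operatorname{Var}(\sum g_j)\ge b\max_j|g_j|_2^2$, so the infimum is at least $b/(Bq)$.

For the examples, choose $\eta>0$ with $[e^{-\eta},e^\eta]\subset[b,B]$. Let $Y_l=\sum_{j\le l}(z_j-1/2)$. Under the uniform law $P_0$, the density $f_l$ of $Y_l$ is even, log-concave and at most one. In either class the component variances of $Y_q$ sum to at least $bq/12$.

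For (b), take the joint density proportional to $e^{-\eta|Y_q|}$. Its full conditional densities lie in $[e^{-\eta},e^\eta]$. Since $f_q$ is nonincreasing on $[0,\infty)$, the variable $|Y_q|$ is stochastically smaller than an exponential variable with rate $\eta$. Thus $EY_q^2\le2/\eta^2$.

For (c), it suffices to treat large $q$. The Cramér rate function of $z_1-1/2$ is $O(\delta^2)$ at $\delta$. We can therefore fix $\delta\in(0,1/2)$ such that, for large $l$,
$$f_l(\delta l+1)\ge l^{-1}P_0(Y_l\ge\delta l+1)\ge e^{-\eta\delta l}.$$
Let $\varepsilon=e^{-\eta\delta q/2}$ and $\psi_l(x)=P_0(|Y_l+x|\le\varepsilon)$. The function $\psi_l$ is even and log-concave, and $\psi_l(\delta l)\ge e^{-\eta\delta l}\psi_l(0)$. Hence $e^{-\eta|x|}\le\psi_l(x)/\psi_l(0)\le1$ for $|x|\le\delta l$.

Condition $P_0$ on $|Y_q|\le\varepsilon$. This law is exchangeable, and its first $t$ coordinates have density $\psi_{q-t}(Y_t)/\psi_q(0)$. If $t\le\delta q$, then $|Y_t|\le\delta(q-t)$. The density then varies by a factor of at most $e^{\eta t}$, so it lies in $[e^{-\eta t},e^{\eta t}]$. If $t>\delta q$, it is at most $1/\psi_q(0)\le q/\varepsilon\le e^{\eta t}$.

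Finally, mix this law with $P_0$, giving $P_0$ weight $\varepsilon$. The mixture keeps these bounds and has marginal densities at least $\varepsilon\ge e^{-\eta t}$ for $t>\delta q$. It satisfies $EY_q^2\le\varepsilon^2+\varepsilon q$. ∎

### 6.3 Proof of Theorem 4

We use three standard facts about splines of degree $m$ with $k$ equally spaced knots (Schumaker, 1981). A spline $h$ satisfies $\|h\|_\infty\le C\sqrt k|h|_2$. Its B-spline coefficients are at most $C\|h\|_\infty$ in absolute value. Each member of $\mathcal H$ is uniformly within $Ck^{-r}$ of a spline with integral zero.

Let $\langle u,v\rangle=E[f(0\mid\mathbf z)u(\mathbf z)v(\mathbf z)]$. By Condition 2, the associated norm is equivalent to $\|\cdot\|$. Let $F(\cdot\mid\mathbf z)$ be the conditional distribution function of $\epsilon$. The conditional mean of $\rho_\tau(\epsilon-u)-\rho_\tau(\epsilon)$ is $\int_0^u[F(t\mid\mathbf z)-\tau]\,dt$. Therefore, if $M\ge1$ and $\|u\|_\infty\le M$,
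$$c\|u\|^2/M\le E[R_n(g_0+u)-R_n(g_0)]\le C\|u\|^2. \tag{10}$$

**Lemma 9** *Assume Condition 2. Let $\mathcal W$ be a nonrandom space of bounded functions with dimension $d\ge1$. Let $1\le M\le n$ and $x\ge d\log n$. Each statement below holds with probability at least $1-e^{-x}$.*

*(1) For all $u\in\mathcal W$ with $\|u\|_\infty\le M$,*
$$c\|u\|^2/M-CMx/n\le R_n(g_0+u)-R_n(g_0)\le C\|u\|^2+CMx/n .$$

*(2) Provided $x\le n^{1/4}$, for all $u,v\in\mathcal W$ with $\|u\|_\infty\le M$ and $\|v\|_\infty\le n^{-1/4}$,*
$$\big|R_n(g_0+u+v)-R_n(g_0+v)-R_n(g_0+u)+R_n(g_0)-\langle u,v\rangle\big|\le C\big(n^{-1/4}\|u\|^2+n^{-1/2}\|u\|+n^{-1}\big).$$

**Proof** The balls in question have $n^{-2}$-nets in the supremum norm with log-cardinality at most $Cd\log n$. Moving to the nets changes each side by at most $C/n$. It suffices to prove each bound for fixed functions with failure probability $2e^{-C'x}$, where $C'$ is a large constant.

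In (1) the summands are bounded by $|u(\mathbf z_i)|$. Bernstein's inequality bounds the deviation from the mean by $C(\|u\|\sqrt{x/n}+Mx/n)$. The claim follows from (10) and the arithmetic–geometric mean inequality.

In (2) the summand is $\chi(\epsilon)$, where
$$\chi(t)=\rho_\tau(t-u-v)-\rho_\tau(t-v)-\rho_\tau(t-u)+\rho_\tau(t).$$
For given $\mathbf z$, this function has the sign of $uv$ and satisfies $|\chi|\le\min(|u|,|v|)$. Also
$$E[\chi(\epsilon)\mid\mathbf z]=\int_0^u\!\!\int_0^vf(t+t'\mid\mathbf z)\,dt'\,dt .$$
Condition 2 gives $|E\chi-\langle u,v\rangle|\le C(n^{-1/4}\|u\|^2+n^{-1/2}\|u\|)$ and $E\chi^2\le Cn^{-1/4}\|u\|^2$. Since $|\chi|\le n^{-1/4}$ and $x\le n^{1/4}$, Bernstein's inequality bounds the deviation by $C(n^{-1/2}\|u\|+n^{-1})$. ∎

For the rest of this subsection and the next, set
$$k=\lceil n^{1/(2r)}\rceil,\qquad N=\exp(\sqrt{\log n}).$$
Thus $N=n^{o(1)}$, and $N$ eventually exceeds every fixed power of $\log n$, and hence of $q$.

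For a set $\mathcal E$ of at most $2q$ covariates, let $\mathcal S_{\mathcal E}$ be the space of additive splines in those covariates, including constants. Let $\hat g_{\mathcal E}$ minimize $R_n$ over $\mathcal B_{\mathcal E}=\{g\in\mathcal S_{\mathcal E}:\|g\|_\infty\le N\}$. Define the set of near-minimizers
$$\mathcal M_{\mathcal E}=\{g\in\mathcal B_{\mathcal E}:R_n(g)\le R_n(\hat g_{\mathcal E})+N^3/n\}.$$
Let $g_*\in\mathcal S_A$ be the componentwise spline approximation of $g_0$, and put $\Delta=g_*-g_0$. Then $\|\Delta\|_\infty\le Cqn^{-1/2}$.

Call a subspace $V\subset\mathcal S_{\mathcal E}$ *stable* if every $v\in V$ has $Ev(\mathbf z)=0$ and $[v]^2\le(2/b)\|v\|^2$. Such a $v$ satisfies $\|v\|_\infty\le2\sum_j\|v_j\|_\infty\le C\sqrt{qk}\,\|v\|$.

**Lemma 10** *Under Condition 1, $\mathcal S_{\mathcal E}$ has a stable subspace of codimension at most $Cq^2$.*

**Proof** We use the Hilbert–Schmidt property of pairwise conditional expectations, as in Breiman and Friedman (1985). For each $j\in\mathcal E$, take an $L_2(P)$-orthonormal basis of the mean-zero splines in $z_j$. The combined Gram matrix is $I+\Gamma$, where $\Gamma$ has zero diagonal blocks.

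The density of $(z_j,z_l)$ relative to the product of its marginal laws is at most $B/b$. The entries of block $(j,l)$ are coefficients of this density in an orthonormal system for the product law. By Bessel's inequality their squares sum to at most $B/b$. Hence $\Gamma$ has at most $4|\mathcal E|^2B/b$ eigenvalues below $-1/2$. On the span of the other eigenvectors, $\|v\|^2\ge\frac12\sum_j\operatorname{Var}(v_j)\ge\frac b2[v]^2$. ∎

**Lemma 11** *Assume Conditions 1–4, and let $\mathcal E\supset A$ have at most $2q$ elements. Let $V\subset\mathcal S_{\mathcal E}$ be a nonrandom stable subspace of codimension $D$, and let $U$ be its orthogonal complement for $\langle\cdot,\cdot\rangle$. For large $n$, the following holds with probability at least $1-3e^{-N}$. Every $g\in\mathcal M_{\mathcal E}$, written as $g=g_*+u+v$ with $u\in U$ and $v\in V$, satisfies*
$$[v]\le n^{-1/4},\qquad\|u\|^2\le N^5D/n,\qquad g_*+v\in\mathcal B_{\mathcal E},\qquad R_n(g_*+v)\le R_n(g)+\frac{CN^2D\log n}{n}.$$

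**Proof** Let $\mathcal W$ be spanned by $\mathcal S_{\mathcal E}$ and $g_0$, so its dimension is $d\le Cqk$. Apply both parts of Lemma 9 to $\mathcal W$ with $M=2N$ and $x=Nd\log n$. Here $x\le n^{1/4}$ because $r>3$. Also apply part (1) to $U$ with $M=2N$ and $x=ND\log n$. We work on the intersection of these three events.

Since $g_*\in\mathcal B_{\mathcal E}$, we have $R_n(g)\le R_n(g_*)+N^3/n$. Part (1) for $\mathcal W$ gives $\|g-g_*\|^2\le n^{o(1)}k/n$. By orthogonality, $\|v\|\le C\|g-g_*\|$. Stability then gives $[v]\le n^{-1/4}$ and
$$\|v+\Delta\|_\infty\le n^{o(1)}kn^{-1/2}\le n^{-1/4}.$$
It follows that $g_*+v\in\mathcal B_{\mathcal E}$ and $\|u\|_\infty\le2N$.

Apply part (2) to the pair $(u,v+\Delta)$, noting that $|\langle u,v+\Delta\rangle|=|\langle u,\Delta\rangle|\le Cqn^{-1/2}\|u\|$. Combined with part (1) for $U$, this gives
$$\begin{aligned}R_n(g)-R_n(g_*+v)&\ge R_n(g_0+u)-R_n(g_0)-C\big(n^{-1/4}\|u\|^2+qn^{-1/2}\|u\|+n^{-1}\big)\\&\ge c\|u\|^2/N-CN^2D(\log n)/n .\end{aligned}$$
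This proves the last claim. The left side is at most $N^3/n$ because $g\in\mathcal M_{\mathcal E}$ and $g_*+v\in\mathcal B_{\mathcal E}$. The bound on $\|u\|^2$ follows. ∎

**Proof of the upper bound** Take $\mathcal E=\{1,\dots,q\}$. Let $\Pi$ be the $L_2[0,1]$ projection onto the splines with $k_0=\lceil n^{1/(2r+1)}\rceil$ knots. The estimator $\tilde g_j$ is $\Pi$ applied to the $j$th component of $\hat g_{\mathcal E}$.

Let $V$ be the subspace from Lemma 10, and let $V'=\{v\in V:\Pi v_j=0\text{ for all }j\}$. Then $V'$ is stable and has codimension at most $C(q^2+qk_0)$. Lemma 11 gives two decompositions,
$$\hat g_{\mathcal E}-g_*=u+v=u'+v',\qquad\|u\|^2\le n^{-1+o(1)},\qquad\|u'\|^2\le k_0n^{-1+o(1)},$$
with probability at least $1-6e^{-N}$. The difference $u'-u=v-v'$ belongs to $V$. By (4) and stability,
$$[u']^2\le2[u]^2+2[u'-u]^2\le C\Lambda_q^{-1}\|u\|^2+C\|u'-u\|^2\le n^{o(1)}(n^{\nu-1}+k_0/n).$$
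Moreover $\tilde g_j-g_{0j}=\Pi u_j'+(\Pi g_{*j}-g_{0j})$, and the last term has norm at most $Ck_0^{-r}$. The loss is therefore at most $n^{o(1)}(n^{\nu-1}+n^{-2r/(2r+1)})$ on this event.

Since $[\hat g_{\mathcal E}]\le\|\hat g_{\mathcal E}\|_\infty\le N$, the loss is always at most $n^{o(1)}$. This handles both the exceptional event and the case $\nu\ge1$. ∎

**Proof of the lower bound** Take normal errors independent of $\mathbf z$. The bound $cn^{-2r/(2r+1)}$ is the classical one for a single Hölder component and a uniform design (Stone, 1982).

For the other bound, use the design and the function $G$ in (9). Compare $g_0=0$ with $g_0=tG$, where $t=\min\{t_0,(\sqrt n\|G\|)^{-1}\}$. The Kullback–Leibler divergence between the two samples is $nt^2\|G\|^2/2\le1/2$, while $[tG]^2\ge t^2|h|_2^2$. By Le Cam's two-point inequality, the minimax risk is at least
$$c\,t^2|h|_2^2\ge n^{-[1-(1-\delta)\nu]_+-o(1)}.$$
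As $\delta$ is arbitrary, the proof is complete. ∎

### 6.4 Proof of Theorem 5

**Proof of (b)** Choose $\delta$ in (9) with $(1-\delta)\nu>1$. Add independent uniform covariates if $p>q$, and take normal errors. Compare the regression functions
$$t_0\sum_{j=2}^qh(z_j)\qquad\text{and}\qquad t_0\sum_{j=2}^qh(z_j)+t_0G .$$
Both give laws in $\mathcal P_n(t_0|h|_2)$, and $z_1$ is active only in the second. The divergence between the samples is $nt_0^2\|G\|^2/2\to0$. By Pinsker's inequality, the two error probabilities of any selector sum to at least $1-o(1)$. ∎

For the class in Proposition 3(c), the same argument applies with $h(z)=z-1/2$ and $G=Y_q$ from Section 6.2. There $n\|G\|^2\to0$ once $q\ge C\log n$.

For part (a), put $s=1/\log n$. Let $\mathcal F$ consist of the additive functions that satisfy Condition 3 and have at most $q$ nonzero components, each with $|g_j|_2\ge s$. Write $S(g)$ for the active set of $g$, and let
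$$\mathcal C=\{S(g):g\in\mathcal F,\ \|g-g_0\|\le\sqrt b\,s/4\}.$$
Recall that $\mathcal H$ can be covered by $\exp(C\eta^{-1/r})$ sets of diameter $\eta$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). The next lemma is the reason that $p$ does not affect the threshold.

**Lemma 12** *Under Condition 1, $\log|\mathcal C|\le Cq(q/s)^{1/r}$, whatever the value of $p$.*

**Proof** For each $S\in\mathcal C$, fix a function $g^S$ that witnesses its membership. Partition $\mathcal H$ into $K$ cells of diameter at most $\sqrt b\,s/(4q)$, with $\log K\le C(q/s)^{1/r}$. Assign to every covariate an independent, uniformly chosen cell. Say that $S$ *matches* if $g_j^S$ lies in the cell assigned to $j$ for all $j\in S$. This event has probability at least $K^{-q}$.

Suppose that distinct sets $S$ and $S'$ both match. Delete from $g^S-g^{S'}$ the components indexed by $S\cap S'$. The remaining function $u$ has $\|u\|\le3\sqrt b\,s/4$. It has at least one nonzero component, and the last one has norm at least $s$. This contradicts (5) with $t=0$. The matching events are therefore disjoint, so $|\mathcal C|\le K^q$. ∎

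**Proof of (a)** The selector first forms the list
$$\hat{\mathcal C}=\{S(g):g\in\mathcal F,\ R_n(g)\le\inf_{\mathcal F}R_n+1/N\}.$$
Say that $S$ *withstands* $S'$ if some $g\in\mathcal M_{S\cup S'}$ has $|g_j|_2\ge s/2$ for $j\in S$ and $|g_j|_2\le s/2$ for $j\in S'\setminus S$. Let $\hat A$ be a member of $\hat{\mathcal C}$ that withstands every member of $\hat{\mathcal C}$, or the empty set if there is none.

The class $\mathcal F$ is uniformly bounded by $Cq$. It has an $N^{-2}$-net in the supremum norm with log-cardinality at most $q\log(p+1)+n^{o(1)}$. By Hoeffding's inequality, with probability tending to one, $R_n(g)-R_n(g_0)$ is within $1/N$ of its mean for all $g\in\mathcal F$.

These means are nonnegative, so $A\in\hat{\mathcal C}$ on this event. By (10), each function contributing to $\hat{\mathcal C}$ has $\|g-g_0\|^2\le Cq/N=o(s^2)$. Hence $\hat{\mathcal C}\subset\mathcal C$.

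Lemma 12 gives $\log|\mathcal C|=o(N)$. With probability tending to one, the conclusions of Lemma 11 therefore hold simultaneously for all $\mathcal E=A\cup S$ with $S\in\mathcal C$, using the subspaces from Lemma 10. Here $D\le Cq^2$.

To see that $A$ withstands each $S\in\hat{\mathcal C}$, write $\hat g_{A\cup S}=g_*+u+v$. Lemma 11 shows that $g_*+v\in\mathcal M_{A\cup S}$, since $CN^2D\log n\le N^3$. The components of $g_*+v$ are within $o(s)$ of those of $g_0$, so this function is a witness.

Conversely, suppose that $S\in\hat{\mathcal C}$ differs from $A$ and withstands $A$, with witness $g=g_*+u+v$. For each $j$ in the symmetric difference $S\triangle A$, we have $|g_j-g_{0j}|_2\ge s/2$, and hence $|u_j|_2\ge s/4$. Take the last such $j$. All later nonzero components of $u$ are indexed by $S\cap A$, so (5) gives
$$\|u\|^2\ge b\Lambda_{q+1}s^2/16=n^{-\nu+o(1)}.$$
Lemma 11 gives $\|u\|^2\le n^{-1+o(1)}$, a contradiction since $\nu<1$. Thus $\hat A=A$. ∎

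### 6.5 Proof of Theorem 6

Now $k\asymp(qn)^{1/(2r+1)}$. Let $g_*=g_{\boldsymbol\gamma_0}$ and $\Delta=g_*-g_0$, so that $\|\Delta\|_\infty\le Cqk^{-r}$. If $|\mathcal E|=o(\log^2n)$, Theorem 2 gives $\Lambda_{|\mathcal E|}^{-1}=n^{o(1)}$. By (4) and the spline facts, every $u=g_{\boldsymbol\gamma}\in\mathcal S_{\mathcal E}$ then satisfies
$$\|u\|_\infty\le n^{o(1)}k^{1/2}\|u\|,\qquad\sum_j\|\boldsymbol\gamma_j\|_1\le Ck\sum_j\|u_j\|_\infty\le n^{o(1)}k^{3/2}\|u\|. \tag{11}$$
The second bound uses that each $\gamma_{jl}$ is a difference of two B-spline coefficients of $u_j$.

We use (11) in place of Lemma 4 of Sherwood and Maidman (2022), whose factor $k^{-1}$ needs a correction in this basis. The function $\phi_0=1-\sum_{l\ge1}\phi_l$ has squared coefficient norm $J+1$ and mean square of order $k^{-1}$, so the smallest eigenvalue is $O(k^{-2})$.

**Proof of (a)** Let $\delta_n^2=qk/n+q^2k^{-2r}$, and fix a large $K$. Consider $u\in\mathcal S_A$ with $\|u\|=K\delta_n$. By (11), $\|u+\Delta\|_\infty\le1$ for large $n$. By (10), the mean of $R_n(g_*+u)-R_n(g_*)$ is at least $cK^2\delta_n^2$.

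Symmetrization and contraction bound the expected supremum of the centered process by $CK\delta_n\sqrt{qk/n}\le CK\delta_n^2$. With probability at least $1-C/K$, the difference is therefore positive on the whole sphere. Convexity gives $\|g_{\hat{\boldsymbol\gamma}}-g_*\|=O_P(\delta_n)$.

In an orthonormal basis of $\mathcal S_A$, (11) bounds the expected squared Frobenius distance between the empirical Gram matrix and the identity by $n^{o(1)}k^2/n\to0$. The same rate thus holds in the empirical norm. Adding $\Delta$ proves (a). ∎

**Proof of (b)** By (a) and (11), $\max_j\|\hat{\boldsymbol\gamma}_j-\boldsymbol\gamma_{0j}\|_1=O_P(k^2n^{-1/2+o(1)})$. With probability tending to one, all active groups therefore have norm greater than $a\lambda$. Their penalties are then constant near $\hat{\boldsymbol\gamma}$.

Optimality of the oracle fit provides $a_i\in\partial\rho_\tau[y_i-g_{\hat{\boldsymbol\gamma}}(\mathbf z_i)]$ with $\sum_ia_iu(\mathbf z_i)=0$ for all $u\in\mathcal S_A$. By (a) and (11), $\|g_{\hat{\boldsymbol\gamma}}-g_0\|_\infty\le\lambda/\log n$ with probability tending to one. On that event $a_i=\tau-I(\epsilon_i<0)$ unless $|\epsilon_i|\le\lambda/\log n$. The proportion of such exceptions is $o_P(\lambda)$.

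Hoeffding's inequality and a union bound now give
$$\max_{j,l}\Big|\frac1n\sum_ia_i\phi_l(z_{ij})\Big|=O_P\big(\sqrt{\log(pk)/n}\big)+o_P(\lambda)=o_P(\lambda).$$
By the subgradient inequality, with probability tending to one, all $\boldsymbol\gamma$ satisfy
$$R_n(g_{\boldsymbol\gamma})\ge R_n(g_{\hat{\boldsymbol\gamma}})-\frac\lambda2\sum_{j\notin A}\|\boldsymbol\gamma_j\|_1 .$$
Since $p_{\lambda,a}(x)\ge\lambda x/2$ for small $x\ge0$, the oracle estimator is a local minimizer. ∎

**Proof of (c)** Apply Lemma 9(1) to the span of $\mathcal S_{\mathcal E}$ and $g_0$, for every $\mathcal E\supset A$ with $|\mathcal E\setminus A|\le\bar q_n$. Take $M=2$ and $x=C(q+\bar q_n)(k\log n+\log p)$. The conclusions hold simultaneously with probability tending to one, and $x/n+\|\Delta\|^2\le n^{o(1)}\lambda^2$.

Let $\bar{\boldsymbol\gamma}$ be one of the local minimizers in question. The penalty is $\lambda$-Lipschitz, so the convex function $t\mapsto R_n[g_*+t(g_{\bar{\boldsymbol\gamma}}-g_*)]$ has left derivative at most $\lambda\sum_j\|\bar{\boldsymbol\gamma}_j-\boldsymbol\gamma_{0j}\|_1$ at $t=1$. For $u=t(g_{\bar{\boldsymbol\gamma}}-g_*)$ and $t\in[0,1]$, convexity and (11) give
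$$R_n(g_*+u)-R_n(g_*)\le n^{o(1)}\lambda k^{3/2}\|u\| .$$
Whenever $\|u\|_\infty\le1$, Lemma 9(1) bounds the left side below by $c\|u\|^2-n^{o(1)}\lambda^2$. For such $u$ it follows that $\|u\|\le n^{o(1)}\lambda k^{3/2}$, and then
$$\|u\|_\infty\le n^{o(1)}\lambda k^2\to0 .$$
Thus $\|u\|_\infty$ never reaches one as $t$ runs over $[0,1]$, and the last bound holds at $t=1$. Since $\|\Delta\|_\infty\to0$, the claim follows. ∎
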